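# First-neighbor single-pass methods for anisotropic eikonal equations with rough speed

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that Dijkstra's algorithm on the first-neighbor Cartesian grid of step $h$, with suitable directed edge weights independent of the target, solves the anisotropic eikonal equation in every dimension $d\ge2$. The speed must lie between two positive constants, but need not be convex or smooth in the direction. The error is $O(h\log^2(1/h))$ for homogeneous speeds and $O(\sqrt h\log(1/h))$ for speeds that are Lipschitz in space. In these two cases the weights are built in linear expected time from values of the convexified cost. For these equations, this answers a question of Cacace, Cristiani and Falcone on local single-pass methods.

For arbitrary Borel speeds, we obtain error $O(h\log^3(1/h))$ in the plane and $O(\sqrt h)$ in every dimension, with constants depending only on $d$ and the speed bounds. Here the weights are built from precomputed travel times, and the solution is read on a subset of the nodes. For this class we prove that no exponent larger than $1/2$ holds in all dimensions.

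## 1. Introduction

Minimum-time control, front propagation and seismic travel times lead to the equations

$$\sup_{|a|=1}\{-f(a)\,a\cdot\nabla u(x)\}=1\quad\text{(homogeneous anisotropic eikonal equation)},\tag{1.1}$$

$$\sup_{|a|=1}\{-f(x,a)\,a\cdot\nabla u(x)\}=1\quad\text{(nonhomogeneous anisotropic eikonal equation)},\tag{1.2}$$

with $u=0$ on a target set. We normalize the speed so that $1/\gamma\le f\le1$.

Following Cacace, Cristiani and Falcone [2], a method is *single-pass* if each node is recomputed a number of times bounded independently of the number of nodes. It is *local* if an update uses only first neighbors, the considered region is one cell thick, and no far value is used.

The Fast Marching Method [3, 4] has both properties, but fails under strong anisotropy. The Ordered Upwind Method [5] converges, with error $O(\sqrt h)$ for Lipschitz data [6], but searches along the accepted front. Adaptive stencils [7] also go beyond first neighbors. Narrow band methods [8] reach quasi-linear cost by iterating. In [2], a local single-pass method for general equations is judged to be "very hard, if not impossible" to construct, the critical case being (1.2) with shocks.

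Ho, Pak, Jo and Kim [1] remove the search of the Ordered Upwind Method by using gradients at neighboring nodes. They give a one-step error argument and experiments, but no convergence theorem, and their update still reads distant values.

Two questions remain. Can a method that is strictly local and single-pass solve (1.2)? If so, how accurate can it be without smoothness, for instance in the discontinuous media tested in [1]?

We study the simplest such method,

$$U(x)=\min_{y\in ND(x)}\{w(x,y)+U(y)\},\tag{1.3}$$

where $ND(x)$ consists of the $3^d-1$ first neighbors of $x$. We give up consistency at individual nodes and let the weights oscillate from edge to edge. Theorem 4.1 gives the following maximum errors, for all targets at once.

| Speed, with $1/\gamma\le f\le1$ | Dimension | Error | Weights built from | Solution read at |
|---|---|---|---|---|
| independent of $x$ | $d\ge2$ | $h\log^2(1/h)$ | convexified cost | all nodes |
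| Lipschitz in $x$ | $d\ge2$ | $\sqrt h\log(1/h)$ | convexified cost | all nodes |
| any Borel function | $d=2$ | $h\log^3(1/h)$ | travel times | selected nodes |
| any Borel function | $d\ge2$ | $\sqrt h$ | travel times | selected nodes |

The first two rows are complete solvers of expected cost $O(M\log M)$ on $M$ nodes. The last two are upscaling results: one set of grid weights replaces a medium with arbitrarily fine structure. They require none of the periodicity or stationarity used in homogenization [9]. The first and third rates are optimal up to logarithms. Theorem 5.1 shows that the exponent in the fourth row is the best one valid in all dimensions.

The closest earlier results come from metric geometry. Finsler metrics are limits of oscillating Riemannian metrics [10]. Burago and Ivanov [11] approximate the Euclidean plane by a bounded-degree graph with bounded additive error, and ask about $\mathbb R^3$ and Finsler spaces. Cai et al. [12] weight the four-neighbor grid so that a Euclidean distance $r$ has error $O(r^{8/9})$; see also [13]. Like [12], we use a hierarchy of long routes. We allow directed and diagonal edges, and our bounds are uniform over all norms or all media.

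Section 2 proves the properties of travel times that we need. Section 3 approximates travel times by sparse networks. Section 4 places these networks on the grid and proves the error and cost bounds. Section 5 gives the lower bounds, and Section 6 concludes.

## 2. Anisotropic min-time problem and properties of the travel time

### 2.1 Statement of problem

Let $f:\mathbb R^d\times S^{d-1}\to[1/\gamma,1]$ be Borel. The travel time is

$$T(x,y)=\inf\int\frac{|\dot z|}{f(z,\dot z/|\dot z|)}\,d\sigma,$$

where the infimum is over Lipschitz curves from $x$ to $y$. It satisfies the triangle inequality and

$$|x-y|\le T(x,y)\le\gamma|x-y|.\tag{2.1}$$

Write $B_r$ for the closed ball of radius $r$ about $0$. For a nonempty closed target $\Gamma\subset B_1$, we want $u(x)=\min_{y\in\Gamma}T(x,y)$ on $B_1$. When $f$ is Lipschitz and $\Gamma=\partial\Omega$, this is the viscosity solution of (1.2) in $\Omega$ [5]. For rough $f$ we take it as the definition of the solution.

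The *convexified cost* $F(x,\cdot)$ is the convex envelope of $w\mapsto|w|/f(x,w/|w|)$. It is positively homogeneous, and $|w|\le F(x,w)\le\gamma|w|$. If $f$ is independent of $x$, then $T(x,y)=F(y-x)$. One inequality is Jensen's. The other follows by using polygons, which can be kept arbitrarily close to the segment.

The letters $c,C$ denote positive constants depending only on $d$ and $\gamma$, unless stated otherwise. The volume of a set $A$ is $|A|$.

### 2.2 Properties of the travel time

Fix a homogeneous cost $F$. Define

$$\Delta(w,z)=F(w+z)+F(w-z)-2F(w),\qquad S(w)=\{z:\Delta(w,z)\le1\}.$$

Thus $S(w)$ contains the displacements of the midpoint of a trip $2w$ that cost at most one unit of time. It is an analogue of a Macbeath region in convex geometry.

**Lemma 2.1.** *The set $S(w)$ is a symmetric convex body with the following properties.*

1. *$B_{1/(2\gamma)}\cup\{w\}\subset S(w)\subset B_{\gamma|w|+1}$.*
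2. *$S(w)\subset S(2w)\subset2S(w)$.*
3. *If $p\in\partial F(w)$ and $z\in S(w)$, then $F(w+z)\le p\cdot(w+z)+1$.*
4. *If $w'-w\in\frac18S(w)$, then $\frac14S(w)\subset S(w')\subset4S(w)$.*

*Proof.* The function $\Delta(w,\cdot)$ is even and convex, and vanishes at $0$. Statement 1 follows from subadditivity and the bounds on $F$. Statement 2 follows from $\Delta(2w,z)=2\Delta(w,z/2)\le\Delta(w,z)$.

Put $g(z)=F(w+z)-p\cdot(w+z)\ge0$. Then $g(z)+g(-z)=\Delta(w,z)$, which gives statement 3.

If $z=w'-w$ and $y$ both belong to $\frac12S(w)$, then
$$\Delta(w',y)=g(z+y)+g(z-y)-2g(z)\le2.$$
Hence $\frac14S(w)\subset S(w')$. If $z\in\frac18S(w)$, it follows that $z\in\frac12S(w')$, and we may exchange $w$ and $w'$. □

The next lemma says that $S(w)$ cannot be small for many $w$, whatever the shape of $F$. Its proof uses the universal barrier of [15] and a change of variables by the logarithmic Laplace transform, as in [16]. A related duality between volumes of caps is used in [14].

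**Lemma 2.2.** *For every $r\ge0$,*
$$\int_{|w|\ge r}\frac{dw}{|S(w)|^2}\le\frac C{1+r}.$$

*Proof.* Let $P=\{p:p\cdot w<F(w)\text{ for all }w\ne0\}$. This is an open convex subset of $B_\gamma$ containing $0$. For $p\in P$ put
$$g_p(w)=F(w)-p\cdot w,\qquad Z_p=\{g_p\le1\},\qquad\Phi(p)=\log\int e^{-g_p(w)}dw.$$
Then $m(p)=\nabla\Phi(p)$ and $\nabla^2\Phi(p)$ are the mean and covariance of the probability density proportional to $e^{-g_p}$.

For $p\in\partial P$, the Lipschitz function $g_p$ vanishes on a ray. By Fatou's lemma, $\Phi\to\infty$ at $\partial P$. Since $\nabla^2\Phi>0$, the map $m:P\to\mathbb R^d$ is a diffeomorphism.

We have $e^{-g_p(w)}=\int_0^\infty e^{-t}\mathbf 1_{tZ_p}(w)\,dt$. So our probability is the law of $tY$, where $Y$ is uniform on $Z_p$ and $t$ is independent with density $t^de^{-t}/d!$. In particular $m(p)=(d+1)b$, where $b$ is the centroid of $Z_p$.

For independent copies $Y_1,\dots,Y_d$ of $Y$, the simplex with vertices $0,Y_1,\dots,Y_d$ lies in $Z_p$. Therefore
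$$\det\nabla^2\Phi(p)\le C\det\mathbb E[YY^{\mathsf T}]=\frac C{d!}\,\mathbb E\det(Y_1,\dots,Y_d)^2\le C|Z_p|^2.$$

Let $A=(Z_p-b)/d$. Minkowski's centroid inequality $-(Z_p-b)\subset d(Z_p-b)$ gives $b\pm A\subset Z_p$. Hence $\Delta(m(p),z)\le2(d+1)$ for $z\in(d+1)A$. Thus $\frac12A\subset S(m(p))$, and
$$\det\nabla^2\Phi(p)\le C|S(m(p))|^2.$$
The substitution $w=m(p)$ now bounds the integral by $C|\{p\in P:|m(p)|\ge r\}|$.

Finally, if $p\in(1-s)P$ with $0<s<1$, then $g_p(w)\ge s|w|$. Since $g_p(m(p))\le d+1$, we get $|m(p)|\le(d+1)/s$. For $r>d+2$, take $s=(d+2)/r$ and use $|P\setminus(1-s)P|\le ds|P|$. For smaller $r$, use $|P|\le C$. □

In the plane we use the classical Monge property. For a closed square $\Sigma$, let $T_\Sigma$ be the travel time along curves in $\Sigma$. It satisfies (2.1), and $T_\Sigma\ge T$.

**Lemma 2.3.** *If $a,a',b,b'$ occur in this cyclic order on $\partial\Sigma$, then*
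$$T_\Sigma(a,b)+T_\Sigma(a',b')\ge T_\Sigma(a,b')+T_\Sigma(a',b).$$

*Proof.* A curve from $a$ to $b$ meets every curve from $a'$ to $b'$. Exchange their parts after a common point. □

## 3. Approximation of the travel time

In this section lengths and times are multiplied by a large number $K$. This preserves (2.1), and the region of interest becomes $B_K$. A curve is *almost optimal* if its time exceeds the travel time between its ends by at most $1$. Its subarcs are then almost optimal too. If its ends are in $B_K$, its length is at most $CK$.

A *network* is a finite directed graph with nonnegative weights. Its vertices are placed at points of $\mathbb R^d$, possibly coinciding, and its edges have length at most $1$ in the maximum norm. Its *load* is the largest total number of vertices and edge ends in a cell $z+[0,1)^d$, $z\in\mathbb Z^d$. When we draw a longer edge, we cut each of its straight parts into the fewest equal pieces of length at most $1$, and share its weight in proportion to length.

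A *$(K,n,E)$-network* lies in $B_{CK}$, has load at most $n$, and has a distinguished vertex, called a *terminal*, at each point of $\mathbb Z^d\cap B_K$. Its shortest-path distance between terminals satisfies
$$T(x,y)\le\operatorname{dist}(x,y)\le T(x,y)+E.$$
It is *faithful* if every edge $(a,b)$ has weight between $T(a,b)$ and $C$.

### 3.1 Homogeneous and Lipschitz speeds

**Proposition 3.1.** *Every homogeneous speed has a faithful $(K,C\log K,C\log K)$-network.*

*Proof.* **Classes of displacements.** By John's theorem, for each $w$ there is a parallelepiped $\Pi(w)$ centered at $0$ with
$$c_1S(w)\subset\Pi(w)\subset\tfrac1{64}S(w).$$
Let $W=c_0\mathbb Z^d\cap B_{K+1}$, where $c_0=1/(16\gamma\sqrt d)$. Scan $W$. Each point not yet marked becomes a representative $w_i$, and marks with class $i$ the unmarked points of $W$ in $w_i+\Pi(w_i)$. Write $S_i=S(w_i)$ and $\Pi_i=\Pi(w_i)$.

Give each $w\in B_K$ the class of a nearest point of $W$. Two applications of Lemma 2.1(4) give
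$$\tfrac1{16}S_i\subset S(w)\subset16S_i\qquad\text{if $w$ has class $i$.}\tag{3.1}$$

The sets $w_i+c_2S_i$, with $c_2=c_1/17$, are disjoint. Indeed, if those with indices $i<j$ met, Lemma 2.1(4) would give $S_j\subset16S_i$. Then $w_j-w_i\in17c_2S_i\subset\Pi_i$, and $w_j$ would already have been marked.

On $w_i+c_2S_i$, the body $S(w)$ is within a factor $4$ of $S_i$. Since $w_i\in S_i$, we also have $|w_i|\le C(1+|w|)$ there. Disjointness and Lemma 2.2 yield
$$\sum_i|S_i|\le CK^d,\qquad\sum_i\frac1{|S_i|}\le C,\qquad\sum_i\frac{1+|w_i|}{|S_i|}\le C\log K.\tag{3.2}$$

Put $C_1=32/c_1$. Call $i,j$ *adjacent* if $\Pi_i\subset C_1\Pi_j$ and $\Pi_j\subset C_1\Pi_i$. Each $i$ has at most $C$ adjacent classes, because their disjoint sets $w_j+c_2S_j$ lie in $CS_i$ and have volume at least $c|S_i|$.

**The network.** Let $\Lambda_i$ be the lattice generated by the edge vectors of $\Pi_i$, shifted by a uniform random vector in $\Pi_i$. The shifts are independent. For adjacent $i,j$, draw a straight edge from $a\in\Lambda_i$ to $b\in\Lambda_j$ whenever $b-a\in C_1\Pi_i$. At most $C$ such edges leave each vertex.

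Fix a large constant $C_2$. Join each terminal, in both directions, to the vertices within distance $C_2$ whose classes satisfy $|w_i|\le C_2$. These edges contribute bounded load. Give every edge $(a,b)$ the weight $F(b-a)$. Keep the part in $B_{CK}$ and discard isolated nonterminal vertices. The resulting network is faithful.

**Error.** Let $x\ne y$ be terminals, $v=y-x$ and $p\in\partial F(v)$. Choose $J\ge1$ with $\frac12\le2^{-J}|v|<1$. Split $v$ into $2J$ steps $v_0,\dots,v_{2J-1}$. The first $J$ steps are
$$2^{-J}v,\ 2^{-J}v,\ 2^{-J+1}v,\ \dots,\ v/4,$$
and the others are the same in reverse order. If $J=1$, both steps are $v/2$.

Let $x_k=x+v_0+\dots+v_{k-1}$, and let $i_k$ be the class of $v_k$. Choose $a_k\in\Lambda_{i_k}$ with
$$a_k-x_k\in\Pi_{i_k}\subset\tfrac14S(v_k).$$
Consecutive steps have ratio $\frac12$, $1$ or $2$. By Lemma 2.1(2) and (3.1), their classes are adjacent, and
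$$a_{k+1}-a_k\in v_k+S(v_k)\subset32S_{i_k}\subset C_1\Pi_{i_k}.$$
Thus $(a_k,a_{k+1})$ is an edge. Since $p\in\partial F(v_k)$, Lemma 2.1(3) bounds its weight by $p\cdot(a_{k+1}-a_k)+1$.

The first and last steps have length less than $1$. So $x$ is joined to $a_0$, and $a_{2J-1}$ to $y$, if $C_2$ is large enough. Summing gives
$$\operatorname{dist}(x,y)\le p\cdot v+2J+C\le F(v)+C\log K.$$

**Load.** Fix a unit cell. Let $X_{ij}$ count the edges from $\Lambda_i$ to $\Lambda_j$ that meet it, before restriction to $B_{CK}$. Their initial points lie in one translate of $CS_i$, so $X_{ij}\le C$.

The law of these edges is translation invariant. Their number per unit volume is at most $C/|S_i|$, and their lengths are at most $C(1+|w_i|)$. Hence
$$\mathbb EX_{ij}\le C\,\frac{1+|w_i|}{|S_i|}.$$

Split the adjacent pairs into a bounded number of families, in each of which no two pairs share an index. Within a family the $X_{ij}$ are independent. By (3.2) and Chernoff's inequality, $\sum X_{ij}\le C\log K$ except with probability $K^{-d-1}$. There are $O(K^d)$ relevant cells, so the load bound holds with probability at least $1/2$ for large $K$. □

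**Proposition 3.2.** *Suppose that, before rescaling, $1/f(\cdot,a)$ is $\lambda$-Lipschitz for every $a$. For large $K$ there is a faithful $(K,C\log K,C_\lambda\sqrt{K\log K})$-network.*

*Proof.* Let $\rho=\lceil\sqrt{K\log K}\rceil$. For each $z\in\rho\mathbb Z^d\cap B_{CK}$, take the network of Proposition 3.1 for $F(z,\cdot)$, with radius $4\sqrt d\,\rho$ and center $z$. Identify terminals placed at the same point. These networks have bounded overlap, so their union has load $O(\log K)$.

Within distance $C\rho$ of $z$, the actual and frozen slownesses agree up to a factor $\theta=1+C\lambda\rho/K$. By (2.1), curves of nearly minimal time between points of one patch stay within such a distance. So $T(a,b)$ and $F(z,b-a)$ agree up to the factor $\theta$ on that patch. Multiplying all weights by $\theta$ makes the union faithful.

Cut an almost optimal curve into at most $CK/\rho$ arcs of length at most $\rho$, and round their ends to $\mathbb Z^d$. Each arc can be replaced by a path in one patch, with a loss of at most $C(\lambda\rho^2/K+\log K)$. Summing proves the claim. □

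### 3.2 Arbitrary speeds

The next two networks contain a *base graph*. It consists of the points of $\mathbb Z^d$ in a cube of side $CK$, with axis edges of weight $\gamma$. To *attach* a point means to join it in both directions to a nearest base vertex, with weight $\gamma\sqrt d$. Two attached points $a,b$ are then connected at cost at most $C(1+|a-b|)$.

The planar construction combines the representation of Monge matrices by grids (compare Chang and Ophelders [17]) with Arora's randomly shifted quadtrees [18].

**Proposition 3.3.** *If $d=2$, every speed has a $(K,C\log^2K,C\log K)$-network.*

*Proof.* **One square.** Let $\Sigma$ be an axis-parallel square of integer side $s$. Let $z_1,\dots,z_{4s}$ be its boundary points at unit spacing, in cyclic order and including the corners. Put $c_{ij}=T_\Sigma(z_i,z_j)$.

Introduce vertices $(i,j)$ for $1\le i<j\le4s$, and the following edges whenever their ends exist.

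| Edge | Weight |
|---|---|
| $z_i\to(i,i+1)$ | $c_{i,i+1}$ |
| $(i,j)\to(i,j+1)$ | $c_{i,j+1}-c_{ij}$ |
| $(i,j)\to(i+1,j)$ | $0$ |
| $(j-1,j)\to z_j$ | $0$ |

A path that enters this array from $z_l$ and reaches $(i,j)$ has weight at least $c_{lj}$. This follows by induction along the path, since $i\ge l$ and Lemma 2.3 gives
$$c_{i,j+1}-c_{ij}\ge c_{l,j+1}-c_{lj}.$$
Following row $l$ and then column $j$ gives equality. So the array realizes $c_{lj}$ exactly for all $l<j$.

To remove negative weights, let $\psi(v)$ be the least weight of a path that enters the array and stays in it up to $v$. Set $\psi(z_i)=0$, and add $\psi(v)-\psi(v')$ to each edge $(v,v')$. Complete passages keep their weights. All edges become nonnegative, including the exit edges, because $\psi\ge0$. A second array, with the order reversed, treats $l>j$.

Place $(i,j)$ at displacement $(i,j)$ from a corner of $\Sigma$. Draw entry and exit edges with two axis-parallel parts, the part at $z_i$ being perpendicular to a side containing $z_i$. Each lattice line carries boundedly many of these parts. The construction therefore has bounded load and lies within distance $Cs$ of $\Sigma$.

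**One quadtree.** Let $J=\lceil\log_2K\rceil$, and choose $\xi$ uniformly in $[0,2^J)^2$. For $0\le k\le J$, the squares and lines of *level $k$* are those of the grid $\xi+2^k\mathbb Z^2$. Build the arrays for all such squares meeting $B_{CK}$, and attach their boundary points. The load is $O(J)$, and distances between terminals are at least $T$.

Fix two terminals and an almost optimal curve between them, parametrized by arclength. Let $\tau_k$ and $\tau'_k$ be its first and last parameters on a line of level $k$. Let $k_*$ be the largest level that it meets. If there is none, the base graph already gives bounded error.

For $k<k_*$, mark all parameters in $[\tau_k,\tau_{k+1}]\cup[\tau'_{k+1},\tau'_k]$ at which the curve is on a line of level $k$. In $[\tau_{k_*},\tau'_{k_*}]$, do the same with level $k_*$.

Before $\tau_{k+1}$ the curve stays in a square of side $2^{k+1}$. By almost optimality, this part has length at most $C2^k$. The same holds after $\tau'_{k+1}$. Likewise the whole curve has length at most $C2^{k_*}$. Thus every mark of level $k$ lies within arclength $C2^k$ of an end.

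By the area formula, a fixed arc of length $\ell$ meets the lines of level $k$ at most $2\ell/2^k$ times in expectation. Hence, with probability at least $1/2$, there are at most $CJ$ marks.

Between consecutive marks, the curve lies in one square and has both ends on its boundary. Round these ends to the nearest points of $\xi+\mathbb Z^2$ and use that square's array. Each piece loses at most $C$. The parts before $\tau_0$ and after $\tau'_0$ are replaced by base paths of bounded cost. The total error is at most $CJ$.

**All pairs.** Superpose $C\log K$ independent quadtrees. There are $O(K^4)$ pairs of terminals, so with positive probability every pair is served by at least one quadtree. □

**Proposition 3.4.** *In every dimension, every speed has a $(K,C,C\sqrt K)$-network.*

*Proof.* Choose an even integer $J$ with $K\le16^J\le256K$. For $0\le k\le J/2$ put
$$s_k=16^{J-k},\qquad\ell_k=4^k,\qquad P_k=2^{2J-3k},$$
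so that $s_k=P_k^2\ell_k$. The *faces of level $k$* are the $(d-1)$-faces of the cubes of $s_k\mathbb Z^d$ meeting $B_{CK}$.

Divide each face into $P_k^{d-1}$ patches of side $P_k\ell_k=4^J2^{-k}$. Over each patch, at height $\ell_k/2$, lie $P_k^{d-1}$ points of $\ell_k(\mathbb Z+\frac12)^d$. Call them its *lanes*. Choose one lane as the *portal* of the patch, and attach it.

**Connecting two faces.** Consider an ordered pair of faces of level $k$ at distance at most $Cs_k$. Index their patches by $i$ and $j$ in $\{0,\dots,P_k-1\}^{d-1}$, and index the lanes of a patch in the same way.

In each patch of the first face, connect the portal to its lanes by an outward lattice tree of weight zero. In the second face use inward trees. Connect lane $j$ of patch $i$ to lane $i$ of patch $j$ by an edge whose weight is the travel time between the two portals. Distances between terminals remain at least $T$.

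We draw this edge as follows. At its initial point, the $l$-th coordinate along the face is
$$\ell_k(P_ki_l+j_l+\tfrac12)$$
plus a constant. It therefore stores the pair $(i_l,j_l)$. So $d-1$ coordinates store the $d-1$ pairs, and one coordinate is free. The same holds at the final point, with the digits exchanged.

A *move* changes the free coordinate so that it stores one of the pairs, and thereby frees the coordinate that held this pair. Put each pair in turn into its final coordinate and final form, first moving out the occupant of that coordinate if there is one. Then adjust the free coordinate. This takes at most $2d-1$ moves, all within distance $Cs_k$. We use the same sequence of moves for all $(i,j)$, along lines of $\ell_k(\mathbb Z+\frac12)^d$.

During each move the fixed coordinates determine $(i,j)$. Hence each line carries boundedly many edges of this pair of faces, and level $k$ has bounded load. A unit cell can meet a line of level $k$ only if one of its coordinate intervals contains an odd multiple of $4^k/2$. This happens for at most $2d$ values of $k$. The total load is therefore bounded.

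**Error.** On an almost optimal curve, mark the first and last points on the faces of each level that it meets. Coarser faces are unions of finer ones. So consecutive marks lie on faces of a common level $k$, at distance at most $Cs_k$, and each level is used at most three times.

Replacing such a part by an edge between nearby portals, with base paths at its ends, loses at most $C4^J2^{-k}$. The first and last marks are within $Cs_{J/2}=C4^J$ of the ends of the curve. If there are no marks, the ends are within that distance of each other. The total loss is at most $C4^J\le C\sqrt K$. □

## 4. First-neighbor single-pass algorithm

### 4.1 Algorithm

Let $X=h\mathbb Z^d\cap Q$, where $Q$ is a cube, and let $M=\#X$. Suppose we are given weights $w(x,y)\in[0,\infty]$ for $y\in ND(x)$, and a reading map $\pi:B_1\to X$.

1. Put $U=0$ on $\pi(\Gamma)$ and move these nodes into $Acc$. Put $U=\infty$ elsewhere.
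2. Let $Cons$ consist of the nonaccepted neighbors of $Acc$. Evaluate (1.3) there, using accepted neighbors only.
3. Move a node $\bar x\in Cons$ of smallest value into $Acc$.
4. Move each nonaccepted $x\in ND(\bar x)$ into $Cons$, and set $U(x)\leftarrow\min\{U(x),w(x,\bar x)+U(\bar x)\}$.
5. If $Cons$ is not empty, go to step 3.

This is Dijkstra's algorithm. Each node stores one value and is updated at most $3^d-1$ times. The method is local and single-pass in the sense of [2, Definitions 1.1 and 1.2], and costs $O(M\log M)$.

If $D$ denotes the directed grid distance, the output satisfies
$$U(\pi x)=\min_{y\in\Gamma}D(\pi x,\pi y).\tag{4.1}$$

### 4.2 Implementation of a network on the grid

The next lemma is a wiring argument of the kind used in circuit layout.

**Lemma 4.1.** *Let a network have load at most $n$, and put $L=10(3^dn+1)$, with $n$ an integer. There are first-neighbor weights on $L^{-1}\mathbb Z^d$, and a node representing each vertex in its own cell, such that grid distances between these nodes equal network distances.*

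*For a faithful $(K,n,E)$-network, one can instead choose finite weights such that*
$$|D(x,y)-T(x,y)|\le E+CL$$
*for all nodes $x,y\in B_{K+1}$. In both cases it suffices to use a cube of side $CK$.*

*Proof.* Divide the cells $z+[0,1)^d$ into $3^d$ classes according to $z\bmod3$. Give the classes disjoint ranges of $n$ consecutive positive multiples of $10$, all smaller than $L$. Call these numbers *offsets*.

Give each vertex a consecutive run of offsets from its cell's range: one for itself and one for each incident edge end. An offset $\alpha$ in cell $z$ designates the node $z+(\alpha/L)(1,\dots,1)$. Join the nodes of one vertex along the diagonal, with weight zero in both directions.

Draw each network edge between the nodes of its two ends by changing the coordinates one at a time. Put its weight on the last directed grid edge, and zero on the earlier ones. All unused directed edges have weight $\infty$.

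Measure coordinates in grid steps. Every node of such a path has at least $d-1$ coordinates congruent modulo $L$ to one of the path's two offsets. If two paths enter a common cell, their end cells are at distance at most $2$ in the maximum norm. Their four offsets are then distinct.

It follows that different paths are disjoint when $d\ge3$. In the same way, a path meets the diagonal segments only at its own ends.

When $d=2$, two paths can only cross transversally, off the diagonal of a cell, at a node whose coordinates are multiples of $10$. Take this node as the origin. Replace $(1,0)$ by $(1,1)$ on the horizontal path, and $(0,0)$ by $(1,0)$ on the vertical path. Both remain first-neighbor paths, and they no longer share a node there. This proves the first assertion.

For a faithful network, associate a point $\iota(x)$ with every node $x$:

- on the segment of a vertex, take the position of that vertex;
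- inside the path of an edge, take the position of its initial vertex;
- elsewhere, take $x$ itself.

Then $|\iota(x)-x|\le C$, and every used edge $(x,y)$ has weight at least $T(\iota x,\iota y)$. Replace $\infty$ by a constant large enough that this also holds on unused edges. The triangle inequality gives $D\ge T-C$.

Each node in $B_{K+1}$ is within $CL$ grid edges of the node of a terminal, and all weights are at most $C$. This gives $D\le T+E+CL$. □

### 4.3 Error and computational complexity

We count real arithmetic, integer parts, uniform random numbers and evaluations of $F$ at unit cost.

**Theorem 4.1.** *Let $d\ge2$, and let $f$ be Borel with $1/\gamma\le f\le1$. There is a cube $Q$, depending only on $d$ and $\gamma$, with the following property. For all small $h$ there are first-neighbor weights on $h\mathbb Z^d\cap Q$ and a reading map $\pi$ such that*
$$|D(\pi x,\pi y)-T(x,y)|\le C\,e(h)\qquad(x,y\in B_1).\tag{4.2}$$
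*Consequently, for every nonempty closed $\Gamma\subset B_1$, the algorithm satisfies $|U(\pi x)-u(x)|\le C\,e(h)$ on $B_1$. The rate can be chosen as follows.*

1. *If $f$ is independent of $x$, then $e(h)=h\log^2(1/h)$.*
2. *If $1/f(\cdot,a)$ is $\lambda$-Lipschitz for every $a$, then $e(h)=\sqrt h\log(1/h)$.*
3. *If $d=2$, then $e(h)=h\log^3(1/h)$, with $|\pi x-x|\le Ch\log^2(1/h)$.*
4. *In all cases, $e(h)=\sqrt h$, with $|\pi x-x|\le Ch$.*

*In cases 1 and 2, $\pi x$ is a node nearest to $x$, and the weights can be computed in $O(M)$ expected operations. The constants and the threshold for $h$ depend only on $d$ and $\gamma$, and on $\lambda$ in case 2.*

*Proof.* Choose the integer $n$ to be a sufficiently large multiple of $\lceil\log(1/h)\rceil$ in cases 1 and 2, of $\lceil\log^2(1/h)\rceil$ in case 3, and of $1$ in case 4. Take $L$ from Lemma 4.1 and put $K=1/(Lh)$.

Apply the corresponding proposition of Section 3, then Lemma 4.1, and scale back. In cases 3 and 4, let $\pi x$ represent a nearest terminal. The error is at most $C(E+L)/K$ in cases 1 and 2, and $C(E+1)/K$ in cases 3 and 4. These are the stated rates. The estimate for $U$ follows from (4.1).

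It remains to count the work in Proposition 3.1. By (3.2) and the Cauchy–Schwarz inequality, there are $O(K^{d/2})$ classes.

We use the following form of ellipsoidal rounding [21, Chapter 4]. Given a membership test for a symmetric convex body $S$ with $B_r\subset S\subset B_R$, one can find a centered ellipsoid $\mathcal E$ with $\mathcal E\subset S\subset C_d\mathcal E$, in time polynomial in $\log(2R/r)$ for fixed $d$. Thus each $\Pi_i$ costs $\log^{O(1)}K$ operations.

Marking $W$ costs $O(\sum|S_i|)=O(K^d)$, by visiting the unit cells that meet each $w_i+\Pi_i$. Testing all pairs of classes for adjacency also costs $O(K^d)$. Listing the lattice points, and listing and subdividing their edges, costs $O(K^d\log K)$ in expectation by (3.2). The load can be checked, and the expected number of attempts is at most two.

For Proposition 3.2, this work is repeated at radius $O(\rho)$ on $O((K/\rho)^d)$ patches, with the same total bound. Since $M$ is comparable to $(KL)^d$, all of this is $O(M)$. Finally, the drawing in Lemma 4.1 visits each grid node a bounded number of times. □

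*Remark 4.1.* In case 2, each weight depends on $f$ only within distance $C\sqrt h\log(1/h)$ of its edge. In cases 3 and 4 we give no bound on the cost of obtaining the required travel times, and values at nodes outside $\pi(B_1)$ are only auxiliary.

## 5. Examples limiting the rate

### 5.1 The first-order limit

No choice of weights and reading map has error $o(h)$ in (4.2). Indeed, $B_1$ contains more than $M$ points separated by $ch$. Two of them have the same image under $\pi$, although their travel time is at least $ch$. So cases 1 and 3 of Theorem 4.1 are optimal up to logarithms.

### 5.2 The square-root limit in high dimension

We now show that the planar result does not extend to all dimensions. The construction uses products of layered graphs with unique paths, due to Hesse [19], and the incompressibility argument of Abboud and Bodwin [20]. The additional task is to fit these graphs into a medium of bounded contrast. We do this by running several of them at different scales.

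**Theorem 5.1.** *For every $\alpha>1/2$ and every sufficiently large $d$, there is a $\gamma$ with the following property. For each fixed cube $Q$ there is a $c>0$ such that, for all small $h$, some isotropic Borel speed $1/\gamma\le f(x)\le1$ satisfies*
$$\sup_{x,y\in B_1}|D(\pi x,\pi y)-T(x,y)|\ge ch^\alpha$$
*for all first-neighbor weights on $h\mathbb Z^d\cap Q$ and all reading maps $\pi$.*

*Proof.* We may assume $\alpha<1$. Fix an integer $\beta\ge3$ and set
$$r=\beta^2,\qquad\mu=\beta(\beta^2+\beta+1),\qquad d_\beta=1+(r+2\beta)\mu.$$
Let $H$ be a large multiple of $r$, and put
$$q=4H,\qquad R=H^{\beta^2},\qquad\varepsilon=q^{-\beta-1}.$$
Constants in this proof may depend on $\beta$, $d$ and $Q$, but not on $H$.

**Step 1: routes.** By the pigeonhole principle, some sphere centered at $0$ contains a set $V\subset\{1,\dots,R\}^\beta$ with $\#V\ge R^{\beta-2}/\beta$. Let $A=\{1,\dots,2q^\beta R\}^\beta$.

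For $k=1,\dots,\beta$, define a graph $G_k$ with layers $0,\dots,q^k$, each a copy of $A^r$. An edge from layer $j$ to layer $j+1$ adds an element of $V$ to block $j\bmod r$ and leaves the other blocks unchanged.

A *route* starts in $(\{1,\dots,R\}^\beta)^r$, chooses a direction list $v\in V^r$, and always adds $v_l$ to block $l$. Routes have three properties.

- A route is the only path between its ends, because an average of points of a sphere lies on that sphere only when all the points coincide.
- Routes with a common vertex and the same direction list coincide.
- Routes with common vertices in two layers at least $r$ apart coincide, because these vertices determine every $v_l$.

Let $\mathcal R$ be the set of tuples $\omega=(\omega_1,\dots,\omega_\beta)$, where $\omega_k$ is a route in $G_k$. Then
$$\#\mathcal R=(R^\beta\,\#V)^{r\beta}\ge c\varepsilon^{-\kappa},\qquad\kappa=\frac{2\beta^5(\beta-1)}{\beta+1}.\tag{5.1}$$

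**Step 2: wires.** For large $H$ there is an injection $\operatorname{code}:A\to\{0,\dots,H-1\}^\mu$. Apply it blockwise to vertices and direction lists.

Place layer $j$ of $G_k$ at $t=jq^{-k}$. Between two layers, let $\tau=q^kt-j\in[0,1]$. Define $X_k(t)\in\mathbb R^{r\mu}$ to be the code of the earlier vertex of $\omega_k$ for $\tau\le1/3$, and that of the later vertex for $\tau\ge2/3$. Interpolate linearly in between. Only one block moves. If it changes from $a$ to $a'$, put
$$\sigma_k(t)=\varepsilon\min\{3\tau,1,3-3\tau\}\,(\operatorname{code}a,\operatorname{code}a')\in\mathbb R^{2\mu}.$$
With $v^k$ the direction list of $\omega_k$, define
$$Y_\omega(t)=\Big(\sum_{k=1}^\beta q^{-k-1}X_k(t)+\varepsilon\sum_{k=1}^\beta q^{-k}\operatorname{code}v^k,\ \ \sigma_1(t),\dots,\sigma_\beta(t)\Big).$$

These functions have Lipschitz constant at most $C$. The *wire* of $\omega$ is the polygon $\{(t,Y_\omega(t)):0\le t\le1\}\subset\mathbb R^{d_\beta}$. For $d>d_\beta$, append zero coordinates. After one common translation, all wires lie in $B_1$.

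Suppose that $|Y_\omega(t)-Y_{\omega'}(t)|_\infty<\varepsilon/2$. We claim:

(a) For every $k$, the routes $\omega_k$ and $\omega'_k$ have the same vertex in each layer within $\frac34q^{-k}$ of $t$.

(b) If $\omega_k\ne\omega'_k$, then $|Y_\omega(t)-Y_{\omega'}(t)|_\infty\ge\frac12\varepsilon q^{-k}$.

If $\tau\in[1/4,3/4]$, comparison of the coordinates $\sigma_k$ shows that the moving blocks have the same old and new values. Hence $X_k-X'_k$ is an integer vector, whatever the value of $\tau$.

The first group of coordinates of $Y_\omega-Y_{\omega'}$ is therefore $\sum_{i=2}^{2\beta+1}q^{-i}N_i$, with integer vectors $|N_i|_\infty<H$. If $N_i$ is the first nonzero vector, the sum has norm at least
$$q^{-i}\Big(1-\frac H{q-1}\Big)\ge\tfrac12q^{-i}.$$
It follows that $X_k=X'_k$ for all $k$. Together with the comparison of $\sigma_k$, this proves (a). Distinct routes with a common vertex have distinct direction lists, so the same estimate proves (b). In particular, the wires are pairwise disjoint.

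**Step 3: each wire stores one bit.** Choose any subset of the wires and call them *fast*. On a fast wire, take the isotropic slowness $(1+|Y_\omega'|^2)^{-1/2}$, using a one-sided derivative at corners and ends. Motion along it then costs $|dt|$. Everywhere else take slowness $2$. Multiplication by a constant depending only on $\beta$ puts the slowness in $[1,\gamma]$; we suppress this factor.

The travel time between the ends of a fast wire is $1$. We claim that
$$T\big((0,Y_\omega(0)),(1,Y_\omega(1))\big)\ge1+c_0\varepsilon\quad\text{if $\omega$ is not fast.}\tag{5.2}$$

Consider a curve between these points with cost at most $1+\eta$, where $\eta$ is a sufficiently small multiple of $\varepsilon$. Its cost is at least the total variation of $t$ plus its length outside the fast wires. That length is thus at most $\eta$, and $t$ never decreases by more than $\eta$.

Call the tuple of the last wire visited, fast or not, the *current tuple*. It starts and ends at $\omega$. Since the wires are disjoint compact sets, it changes finitely many times. Each change ends a *jump*, that is, an arc between two wires whose interior avoids all wires. The jumps have total length at most $\eta$. At the end of a jump of length $\ell$, the two functions $Y$ differ by at most $C\ell$. So (a) and (b) apply to every jump.

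Fix $k$ and a layer $j$. Between any two moments at which $|t-jq^{-k}|\le0.6q^{-k}$, the coordinate $t$ stays within $\frac34q^{-k}$ of that layer. By (a), the current $k$-th route has the same vertex $n_j$ in layer $j$ at all such moments.

When $t=(j+\frac12)q^{-k}$, the current route contains both $n_j$ and $n_{j+1}$. Thus $(n_j)$ is a path in $G_k$ between the ends of $\omega_k$, and must equal $\omega_k$. So the current $k$-th route always shares with $\omega_k$ its vertex in the layer nearest to $t$.

The values of $t$ attained on fast wires have measure at least $1-\eta\ge1/2$. There the current tuple differs from $\omega$. For some $k$, the current $k$-th route therefore differs from $\omega_k$ over a set of values of $t$ of measure at least $1/(2\beta)$.

By Step 1, each route other than $\omega_k$ accounts for measure at most $(r+1)q^{-k}$. Hence the $k$-th route changes at least $q^k/(2\beta(r+1))$ times. By (b), each of these jumps has length at least $c\varepsilon q^{-k}$. This gives $\eta\ge c\varepsilon$ and proves (5.2).

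**Step 4: counting.** We have $2^{\#\mathcal R}$ media whose travel times differ pairwise by at least $c_0\varepsilon$ in the maximum norm. Suppose that each has weights and a reading map with error at most $\eta=c_0\varepsilon/10$.

Cap all weights at $3\gamma$. This does not affect the relevant distances, which are at most $2\gamma+\eta$. Then round the weights up to multiples of $\eta/M$, which changes distances by at most $\eta$. Record the rounded weights and the values of $\pi$ on a fixed $(\eta/\gamma)$-net of $B_1$.

By (2.1), this record determines $T$ within $4\eta$. Different media therefore have different records. Counting records and using (5.1) gives
$$c\varepsilon^{-\kappa}\le C(h^{-d}+\varepsilon^{-d})\log\frac1{h\varepsilon}.\tag{5.3}$$

Given $d$, take the largest $\beta$ with $d_\beta\le d$. Since $d_\beta\sim\beta^5$ and $\kappa\sim2\beta^5$, we have $\kappa/d\to2$. So $\alpha\kappa>d$ for all large $d$. For small $h$, choose $H$ so that $\varepsilon$ is comparable to $h^\alpha$. Then (5.3) fails, and one of the media has the required property. □

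## 6. Conclusion

A strictly local single-pass method can solve the anisotropic eikonal equation with any Lipschitz speed between positive bounds, in every dimension. It needs no search along the accepted front and no gradient information. For homogeneous speeds its accuracy is almost first order, uniformly over all profiles with the same bounds.

For arbitrary Borel media with positive bounds, let $\alpha_d$ be the supremum of the exponents attainable in (4.2) for every $\gamma$, with constants independent of the medium. We have proved
$$\alpha_2=1,\qquad\alpha_d\ge\tfrac12,\qquad\lim_{d\to\infty}\alpha_d=\tfrac12.$$
We do not know $\alpha_3$, or the best exponent for Lipschitz speeds when $d\ge3$. The constants in our constructions are large, and we make no claim of practical efficiency. Dynamics without local controllability and differential games, which are also discussed in [2], are not treated here.
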